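# Optimal Rates with Unlabeled Data for Least-Squares Regression with Hilbert-Valued Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the priors $\mathcal P(b,c)$, with $1<b<\infty$ and $1\le c\le2$, on which Caponnetto and De Vito analyzed regularized least squares. For finite-dimensional outputs the minimax exponent is $\gamma=bc/(bc+1)$, even if the input distribution is known. We determine which exponents can occur for infinite-dimensional outputs, assuming that the two constants in the eigenvalue condition differ by a factor of at least $20^b$. A function $r(u)$ is the minimax exponent of some trace class kernel, for $\ell$ labeled inputs among $\ell^u$, if and only if $\gamma\le r\le1$, $r$ is nondecreasing, and $r(u)/u$ is nonincreasing. For one kernel the minimax risk with $\ell$ labeled inputs among $n$ is of order $n^{-\gamma}+1/\ell$, up to an arbitrarily slowly growing factor in the second term. A restriction of this kernel has supervised minimax rate $\ell^{-\gamma}$, although one algorithm learns every fixed distribution at nearly the rate $1/\ell$. The kernels are built for the purpose, and they use the fact that the priors allow regression functions outside the hypothesis space.

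*Key words and phrases:* Learning theory, Optimal rates, Operator-valued kernels, Semisupervised learning.

## 1. Introduction

This paper concerns the value of unlabeled data for regression in a reproducing kernel Hilbert space $\mathcal H$ of functions with values in a Hilbert space $Y$. We work with the priors $\mathcal P(b,c)$ of Caponnetto and De Vito [**3**]. These require that the eigenvalues of the covariance operator lie between $\alpha i^{-b}$ and $\beta i^{-b}$, and that the best predictor in $\mathcal H$ satisfy a source condition of order $c$. The regression function itself need not belong to $\mathcal H$. Our main result lists all the exponents of convergence that occur on these priors when $\beta\ge20^b\alpha$.

It is shown in [**3**] that, for every separable $Y$, the regularized least-squares (RLS) algorithm with $\ell$ examples attains the rate $\ell^{-\gamma}$, where $\gamma=bc/(bc+1)$, up to a logarithm if $c=1$. A matching minimax lower rate and a nearly matching individual lower rate are proved when $\dim Y<\infty$. Both proofs keep the marginal distribution of the inputs fixed, so they also apply to a learner who knows it. That paper ends by asking whether unlabeled data could be used to estimate the effective dimension and tune the algorithm.

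The later lower bounds in [**2**] and [**11**] also concern finite-dimensional outputs. The closest work on infinite-dimensional outputs is that of Li, Meunier, Mollenhauer, and Gretton [**9**], continued in [**10**]. It treats products of a scalar kernel and a fixed operator. Its minimax lower bounds hold for a fixed marginal and, for targets in $\mathcal H$, are attained by supervised algorithms. Unlabeled data are used in [**4**] for rough targets, to reach the rate $\ell^{-\gamma}$ rather than to improve it.

For general kernels the situation is different. Suppose that $\ell$ of $n=\ell^u$ inputs are labeled. The exponent of the minimax risk must lie between $\gamma$ and $1$, and neither more inputs nor more labels can hurt. We prove that there is no other constraint. In the extreme case, RLS is optimal among supervised algorithms, yet the risk with $n$ inputs is of order $n^{-\gamma}$ until it nearly reaches $1/\ell$. In that range unlabeled examples are worth as much as labeled ones. This gain cannot be obtained from the effective dimension, or by tuning RLS. We also show that the minimax lower rate of [**3**] can hold for a kernel for which the individual lower rate fails.

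Whether unlabeled data can help at all is discussed in [**1**]. Gains are known for classification [**5**], [**6**] and under cluster assumptions [**13**]. Here we choose only the kernel. The prior then contains every distribution satisfying the standard conditions, and for each admissible marginal the target ranges over a full ellipsoid.

The idea of the construction is as follows. One component of the output displays all coefficients of the target at every input. Averaging it has error $O(1/\ell)$ in any dimension, because the noise has finite variance. Since the model may be misspecified, this component can be wrong in one direction. The direction is encoded in the marginal by Shamir's secret sharing scheme [**12**]. The eigenvalue condition prevents a marginal from mixing too many encodings, so enough unlabeled inputs reduce the possible directions to a short list, as in list decoding [**14**].

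Section 2 defines the risks, and Section 3 recalls the assumptions of [**3**]. Section 4 states the three theorems, which are proved in Section 5.

## 2. Learning from Labeled and Unlabeled Examples

Let $\rho$ be a distribution on $X\times Y$, with marginal $\nu$ on $X$ and regression function $f_\rho$. Let $f_{\mathcal H}$ minimize $\mathcal E[f]=\mathbb E\|f(x)-y\|_Y^2$ over $\mathcal H$. For $f\in\mathcal H$,
$$\mathcal E[f]-\mathcal E[f_{\mathcal H}]=\|f-f_{\mathcal H}\|_\nu^2,$$
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu;Y)$. The RLS estimator $f_{\mathbf z}^\lambda$ minimizes $\ell^{-1}\sum_j\|f(x_j)-y_j\|_Y^2+\lambda\|f\|_{\mathcal H}^2$.

For $\ell\le n<\infty$, an *$(\ell,n)$-algorithm* receives $\ell$ examples from $\rho$ and $n-\ell$ inputs from $\nu$, all independent, and returns $\hat f\in\mathcal H$. It may be randomized. An $(\ell,\infty)$-algorithm receives the examples and $\nu$ itself. The minimax risk over a prior $\mathcal P$ is
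$$\mathcal R(\ell,n)=\inf_{\hat f}\ \sup_{\rho\in\mathcal P}\ \mathbb E\|\hat f-f_{\mathcal H}\|_\nu^2 .$$
The supervised case is $n=\ell$. Since labels and inputs can be discarded, $\mathcal R$ is nonincreasing in each argument. If the limit
$$r(u)=\lim_{\ell\to\infty}\frac{-\log\mathcal R(\ell,\lceil\ell^u\rceil)}{\log\ell}$$
exists for all $u\ge1$, we call $r$ the *exponent function*.

The worst distribution in $\mathcal R(\ell,n)$ may change with the sample sizes. Given $n_\ell\ge\ell$, a positive sequence $(a_\ell)$ is an *individual lower rate* [**7**], [**3**] if
$$\inf_{(\hat f_\ell)}\ \sup_{\rho\in\mathcal P}\ \limsup_{\ell\to\infty}\frac{\mathbb E\|\hat f_\ell-f_{\mathcal H}\|_\nu^2}{a_\ell}>0,$$
where the infimum is over sequences of $(\ell,n_\ell)$-algorithms.

## 3. Notations and Assumptions

The input space $X$ is Polish and $Y$ is a real separable Hilbert space. The following assumptions are those of [**3**].

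**Hypothesis 1.** *The space $\mathcal H$ is a separable Hilbert space of functions from $X$ to $Y$. Evaluation has the form $f(x)=K_x^*f$, where the maps $(x,t)\mapsto\langle K_tv,K_xw\rangle_{\mathcal H}$ are measurable and $\operatorname{Tr}(K_x^*K_x)\le\kappa$.*

**Hypothesis 2.** *The output is square integrable, and $\mathcal E$ has a minimizer in $\mathcal H$. The minimizer $f_{\mathcal H}$ of least norm satisfies, for $\nu$-almost all $x$,*
$$\mathbb E\Big[e^{\|y-f_{\mathcal H}(x)\|_Y/M}-\frac{\|y-f_{\mathcal H}(x)\|_Y}{M}-1\ \Big|\ x\Big]\le\frac{\Sigma^2}{2M^2}.\tag{1}$$

Let $T=\int K_xK_x^*\,d\nu(x)$, so that $\langle Tf,f\rangle_{\mathcal H}=\|f\|_\nu^2$. Its positive eigenvalues are $t_1\ge t_2\ge\cdots$.

**Definition 1.** Fix positive $M,\Sigma,R,\alpha,\beta$, and let $1<b<\infty$ and $1\le c\le2$. The prior $\mathcal P=\mathcal P(b,c)$ consists of all $\rho$ satisfying Hypothesis 2 for which $f_{\mathcal H}=T^{(c-1)/2}h$ with $\|h\|_{\mathcal H}^2\le R$, and
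$$\alpha\le i^bt_i\le\beta\qquad\text{for all }i\ge1.\tag{2}$$

By a *kernel* we mean a triple $(X,Y,\mathcal H)$ satisfying Hypothesis 1 for which $\mathcal P$ is nonempty.

The minimizers of $\mathcal E$ in $\mathcal H$ are characterized by
$$\mathbb E\langle y-f_{\mathcal H}(x),h(x)\rangle_Y=0\qquad\text{for all }h\in\mathcal H.\tag{3}$$
On $\mathcal P$ we have $\|f_{\mathcal H}\|_{\mathcal H}^2\le R':=\kappa^{c-1}R$. Condition (1) implies $\mathbb E[\|y-f_{\mathcal H}(x)\|_Y^2\mid x]\le\Sigma^2$. Conversely, it holds whenever
$$\|y-f_{\mathcal H}(x)\|_Y\le\sigma:=\min(M,\Sigma/2).$$

We write $|\cdot|$ for Euclidean norms and cardinalities. The letter $C$ denotes positive constants depending only on $b,c,M,\Sigma,R,\alpha,\beta,\kappa$. For the kernels we construct, $\kappa$ depends only on $b$ and $\alpha$.

## 4. Upper and Lower Rates

The first theorem describes all exponent functions.

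**Theorem 1.** *Assume $\beta\ge20^b\alpha$. A function $r:[1,\infty)\to\mathbb R$ is the exponent function of some kernel if and only if*
$$\gamma\le r\le1,\qquad r\text{ is nondecreasing},\qquad r(u)/u\text{ is nonincreasing}.\tag{4}$$
*If (4) holds, the kernel can be chosen continuous on a compact space, and such that for each $u\ge1$ and all large $\ell$*
$$C^{-1}\ell^{-r(u)}\le\mathcal R(\ell,\lceil\ell^u\rceil)\le C\ell^{-r(u)}\log^2\ell .$$

When $\dim Y<\infty$, only $r\equiv\gamma$ occurs, because the proof of Theorem 2 in [**3**] uses a single marginal. Among functions satisfying (4) with $r(1)=\gamma$, the largest is $\min(\gamma u,1)$. For it we prove sharper bounds. From now on, $\omega:[1,\infty)\to[1,\infty)$ is any nondecreasing unbounded function.

**Theorem 2.** *Assume $\beta\ge20^b\alpha$. There is a continuous kernel on a compact space, depending on $\omega$, such that for all $3\le\ell\le n\le\infty$*
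$$C^{-1}\Big(n^{-\gamma}+\frac1\ell\Big)\le\mathcal R(\ell,n)\le C\Big(n^{-\gamma}+\frac{\omega(\ell)}\ell\Big).\tag{5}$$
*This kernel has three further properties.*

(i) *The lower bound $C^{-1}n^{-\gamma}$ also holds for algorithms that are told all the eigenvalues of $T$.*

(ii) *For each $\ell$ there is $\rho\in\mathcal P$ with $\inf_{\lambda>0}\mathbb E\|f_{\mathbf z}^\lambda-f_{\mathcal H}\|_\nu^2\ge C^{-1}\ell^{-\gamma}$.*

(iii) *On $\{\rho\in\mathcal P:f_\rho=f_{\mathcal H}\}$, the supervised minimax risk is at most $C\omega(\ell)/\ell$.*

The effective dimension $\operatorname{Tr}[T(T+\lambda)^{-1}]$ is determined by the eigenvalues. Thus (i) and (ii) show that the use of unlabeled data proposed in [**3**] cannot produce the gain in (5). By (iii), the difficulty that unlabeled data remove comes from misspecification.

The last theorem concerns fixed distributions.

**Theorem 3.** *Assume $\beta\ge20^b\alpha$ and consider the kernel of Theorem 2.*

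(i) *For any integers $n_\ell\ge\ell$, every positive sequence $a_\ell=o(n_\ell^{-\gamma})$ is an individual lower rate.*

(ii) *The restriction of the kernel to a certain compact set $X_0\subset X$ still satisfies (5). For this restriction, there is a sequence of supervised algorithms such that every $\rho\in\mathcal P$ satisfies*
$$\limsup_{\ell\to\infty}\frac{\ell}{\omega(\ell)}\,\mathbb E\|\hat f_\ell-f_{\mathcal H}\|_\nu^2\le C.$$

By (i), the gain from unlabeled data persists for fixed distributions. By (ii), minimax and individual rates can differ by a power of $\ell$, which Theorem 3 of [**3**] rules out for finite-dimensional outputs.

## 5. Proofs

### 5.1. Preliminary Results

We use two standard facts. First, for $0\le\theta\le1/2$, the laws on $\{-1,1\}$ with means $\theta$ and $-\theta$ have Kullback–Leibler divergence
$$\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2.$$
By Pinsker's inequality, any test between two equally likely laws with divergence at most $1/2$ errs with probability at least $1/4$ (see [**16**]).

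Second, let $S$ be a uniformly random $s$-element subset of a finite set $G$. Hoeffding's inequality for sampling without replacement [**8**] gives
$$\mathbb P\big[|S\cap W|\ge s/2\big]\le e^{-s/8}\qquad\text{if }|G\cap W|\le|G|/4.\tag{6}$$

**Proposition 1.** *Every kernel satisfies $\mathcal R(\ell,\infty)\ge1/(C\ell)$ and, for large $\ell$, $\mathcal R(\ell,\ell)\le C\ell^{-\gamma}\log^5\ell$.*

*Proof.* Fix a marginal satisfying (2), and let $e$ be a unit eigenvector for $t_1$. Let $y$ take the two values $\pm\frac\sigma2e(x)/\|e(x)\|_Y$, with $y=0$ where $e(x)=0$. Give it conditional mean either $\delta e(x)$ or $-\delta e(x)$. If $\delta^2=1/(C\ell)$ with $C$ large, both distributions belong to $\mathcal P$, and their $\ell$-fold products have divergence at most $1/2$. An error in the sign of $\langle\hat f,e\rangle_{\mathcal H}$ costs at least $\alpha\delta^2$. This proves the first claim.

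For the second, we use bounds (50) and (51) of [**3**], with a constant corrected in [**15**]. Suppose that $1/\ell\le\lambda\le\min(\alpha,1)$ and $\ell\ge C\lambda^{-1-1/b}\log^2(6/\eta)$. Those bounds give, with probability at least $1-\eta$,
$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}\|_\nu^2\le C\log^2(6/\eta)\big(\lambda^c+\lambda^{-1/b}/\ell\big).$$
Take $\eta=\ell^{-4}$ and $\lambda=(\ell^{-1}\log^3\ell)^{b/(bc+1)}$. We always have $\lambda\|f_{\mathbf z}^\lambda\|_{\mathcal H}^2\le\ell^{-1}\sum_j\|y_j\|_Y^2$, and $\mathbb E\|y\|_Y^4\le C$ by (1). By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\sqrt\eta/\lambda\le C/\ell$. □

### 5.2. Construction of the Kernels

Multiplying the reproducing kernel by a constant rescales $\alpha$, $\beta$, and $R$. We may therefore assume $\alpha=1$ and $\beta\ge20^b$. Fix a positive integer $L$ with
$$\beta L^{1-b}\le(b-1)/8.$$

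A *level* is a pair $k=(D,N)$ of powers of two with $1\le N\le D$. We order the levels lexicographically and put
$$N_k=N,\qquad d_k=D^{-b},\qquad\varepsilon_k=D^{-bc}.$$
Both $\sum_kN_kd_k$ and $\sum_k\varepsilon_k$ are finite. The construction depends on $\omega$ and on arbitrary positive integers $m_k$. Roughly, $m_k$ is the number of inputs needed to recover the direction hidden at level $k$. We describe one level, omitting its index when possible.

*Parameters.* Put $\tau=1/(4m)$. Choose an integer $s\ge N$ so large that
$$\zeta:=e^{-s/8}/\tau\le1,\qquad\omega(\zeta^{-2})\ge N.\tag{7}$$
Let $q$ be the power of two with $64L(ms+N)\le q<128L(ms+N)$. In particular, $q\le256Lms$.

By a *polynomial* we mean one of degree less than $ms+N$ over the field $\mathbb F_q$. Write $G_P\subset\mathbb F_q^2$ for the graph of $P$. Then
$$|G_P\cap G_{P'}|\le q/(64L)\qquad\text{for }P\ne P'.\tag{8}$$
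Fix a nontrivial additive character $\chi:\mathbb F_q\to\{-1,1\}$. With $[P]_j$ denoting the coefficient of degree $j$, define the unit vector
$$a_P=N^{-1/2}\big(\chi([P]_{ms}),\dots,\chi([P]_{ms+N-1})\big)\in\mathbb R^N.$$

*Inputs.* Let
$$B_k=\{(i,S):1\le i\le N,\ S\subset\mathbb F_q^2,\ |S|=s\}.$$
The finite set $X_k$ is the disjoint union of $B_k$, the set of polynomials, and one more point $*$. Let $\mu_P$ be the uniform distribution on
$$A_P=\{(i,S)\in B_k:S\subset G_P\}.$$

*Functions.* The output space is $Y_k=\mathbb R^N\oplus\mathbb R\oplus\mathbb R\oplus Y_k'$, and superscripts $1,2,3$ denote its first three components. The space $\mathcal H_k$ is the orthogonal sum of the following spaces.

(a) The functions $\Gamma g$, for $g\in\mathbb R^N$, with squared norm $|g|^2/d$. They are given by
$$\Gamma(x)g=\begin{cases}(g,\sqrt N g_i,0,0),&x=(i,S),\\(g,0,0,0),&x\notin B_k.\end{cases}$$

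(b) The functions $h_V$, for $V:X_k\to\mathbb R^N$, with squared norm $\Theta\sum_x|V(x)|^2$. They are given by
$$h_V(x)=\begin{cases}\big(V(x),0,\tau^{-1}\langle\int V\,d\mu_P,a_P\rangle,0\big),&x\text{ is a polynomial }P,\\(V(x),0,0,0),&\text{otherwise}.\end{cases}$$

(c) For each $i\le N$, the functions equal to a constant $v\in\mathbb R^{J_i}$ at the points $(i,S)$ and zero elsewhere. The squared norm is $J_i^b|v|^2/N$.

(d) For each $z\in\mathbb F_q^2$, the functions equal to a constant $v\in\mathbb R^J$ at the points $(i,S)$ with $z\in S$ and zero elsewhere. The squared norm is $(qJ)^b(s/q)|v|^2$.

Each space in (c) and (d) takes values in its own orthogonal summand of $Y_k'$. The second component of a function determines $g$, so the decomposition is unique. The space (b) will constrain the misspecification through (3). The spaces (c) and (d) will constrain the marginal through (2).

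It remains to choose $\Theta$, $J_i$, and $J$. Put $\Lambda_k=\sum_{k'\le k}N_{k'}|X_{k'}|$, and take $\eta_k>0$ so small that
$$\eta_k\le\min(d_k,\Lambda_k^{-b}),\qquad\omega(1/\eta_k)\ge\Lambda_k.\tag{9}$$
At any point, the spaces (c) and (d) contribute at most $N\max_iJ_i^{1-b}+(qJ)^{1-b}$ to the trace of the kernel. Choose $\Theta,J_i,J$ so large that (b), (c), and (d) together contribute at most $\eta_k$. Also require the numbers $J_1,\dots,J_N,qJ$, taken over all levels, to be distinct powers of two.

Finally, set
$$X=\prod_kX_k,\qquad Y=\bigoplus_kY_k,\qquad\mathcal H=\bigoplus_k\mathcal H_k,\qquad f(x)=(f_k(x_k))_k.$$
The space $X$ is compact. The kernel is a uniform limit of locally constant kernels, and Hypothesis 1 holds with $\kappa=\sum_k(2N_k+1)d_k$. For every marginal, $T$ leaves each $\mathcal H_k$ invariant. Proposition 5 below shows that $\mathcal P$ is nonempty.

### 5.3. Upper Rates

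Let $\rho\in\mathcal P$ be arbitrary. Write $f_k$ for the component of $f_{\mathcal H}$ in $\mathcal H_k$, and put
$$R_k=\|f_k\|_{\mathcal H}^2,\qquad\sigma_k^2=\mathbb E|y_k-f_k(x_k)|^2.$$
Then $\sum_kR_k\le R'$ and $\sum_k\sigma_k^2\le\Sigma^2$. Within one level, $\nu$ also denotes the law of $x_k$. We write $\Pi_a$ for the projection of $\mathbb R^N$ onto $a^\perp$.

Call a pair $(A,a)$ *admissible* if $A\subset X_k$, $a\in\{\pm N^{-1/2}\}^N$, and $\mu_P(A)\le e^{-s/8}$ for every $P$ with $a_P\ne a$.

**Proposition 2.** *The following hold at every level.*

(i) *For all $g\in\mathbb R^N$, $\|\Gamma g\|_\nu^2\le(1+\beta)|g|^2$. On $\mathcal H_k$ we have $T\le2(1+\beta)d$. If $\Gamma g$ is the component of $f_k$ in the space* (a), *then*
$$|g|^2\le2(1+\beta)R\varepsilon,\qquad\sup_x|f_k(x)-\Gamma(x)g|^2\le\eta R_k.\tag{10}$$

(ii) *Let $p_z=s^{-1}\nu\{(i,S):z\in S\}$. The sum of all but the $Lq$ largest numbers $p_z$ is at most $1/8$.*

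(iii) *Every admissible pair satisfies*
$$\big|\Pi_a\,\mathbb E[\mathbf 1_A(x_k)(y_k^1-f_k^1(x_k))]\big|\le\zeta\sigma_k.$$

*Proof.* (i) On the $i$th space in (c), which has dimension $J_i$, the operator $T$ is multiplication by $NJ_i^{-b}\nu\{(i,\cdot)\}$. Hence (2) gives $N\nu\{(i,\cdot)\}\le\beta$, which proves the first bound. The second follows because the other summands contribute at most $\eta\le d$ to the trace.

The source condition now gives $R_k\le(2(1+\beta)d)^{c-1}R$. Since $|g|^2\le dR_k$, the first part of (10) follows. The second part is the trace bound for (b)–(d).

(ii) On the space in (d) indexed by $z$, the operator $T$ is multiplication by $(qJ)^{-b}qp_z$. If $p_{(j)}$ is the $j$th largest $p_z$, then (2) gives
$$(qJ)^{-b}qp_{(j)}\le\beta(jJ)^{-b}.$$
Thus $p_{(j)}\le\beta q^{b-1}j^{-b}$, and the sum over $j>Lq$ is at most $\beta L^{1-b}/(b-1)\le1/8$.

(iii) Apply (3) to $h_V$, with $V=\mathbf 1_Av$ and $v$ a unit vector orthogonal to $a$. This gives
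$$\mathbb E\big[\mathbf 1_A\langle v,y_k^1-f_k^1\rangle\big]=-\sum_P\frac{\mu_P(A)\langle v,a_P\rangle}{\tau}\,\mathbb E\big[\mathbf 1_{\{x_k=P\}}(y_k^3-f_k^3)\big].$$
Each fraction has absolute value at most $\zeta$. The right side is therefore at most $\zeta\sigma_k$ in absolute value. □

The next result finds an admissible set of large measure without using labels.

**Proposition 3.** *From $n'$ independent inputs one can select at most $8L$ admissible pairs whose sets have union of measure at least $1/2$, except with probability at most $Cm/n'$. The selection always succeeds if $\nu(B_k)\le1/2$, or if $\nu$ is given.*

*Proof.* Let $\hat p$ be the empirical version of $p=(p_z)$. Let $W$ index its $Lq$ largest entries, and set
$$\mathcal L=\{P:|G_P\cap W|>q/4\}.$$
If $\mathcal L$ contained $8L$ polynomials, then by (8) their graphs would cover at least
$$8L\cdot\frac q4-\frac{(8L)^2}{2}\cdot\frac q{64L}>Lq$$
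points of $W$. Hence $|\mathcal L|<8L$.

Select $(A_P,a_P)$ for each $P\in\mathcal L$. These pairs are admissible by (6) and (8). Let $O$ be the set of $(i,S)$ with $|S\cap W|<s/2$. Also select
$$A_\circ=X_k\setminus\Big(O\cup\bigcup_{P\in\mathcal L}A_P\Big),$$
paired with any vector in $\{\pm N^{-1/2}\}^N$. This pair is admissible because $\mu_P(A_\circ)=0$ for $P\in\mathcal L$, while (6) applies to every other $P$.

The selected sets cover $X_k\setminus O$, so it suffices to show $\nu(O)\le1/2$. This is immediate if $\nu(B_k)\le1/2$. In general, compare $W$ with the set indexing the $Lq$ largest entries of $p$. Their symmetric difference has at most $2Lq$ elements. Markov's inequality and Proposition 2(ii) give
$$\nu(O)\le2\sum_{z\notin W}p_z\le\frac14+2\sqrt{2Lq}\,|\hat p-p|.$$
If $\nu$ is given, take $\hat p=p$. Otherwise $\hat p$ is an average of $n'$ independent vectors of squared norm at most $1/s$. Therefore
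$$\mathbb P[\nu(O)>1/2]\le128Lq\,\mathbb E|\hat p-p|^2\le\frac{128Lq}{sn'}\le\frac{Cm}{n'}.\qquad\square$$

**Proposition 4.** *Let $3\le\ell\le n\le\infty$, and let $\mathcal K$ be any set of levels. There is an $(\ell,n)$-algorithm such that, for every $\rho\in\mathcal P$,*
$$\mathbb E\|\hat f-f_{\mathcal H}\|_\nu^2\le C\Bigg(\frac{\omega(\ell)}\ell+\sum_{k\in\mathcal K}\frac{N_k}\ell+\sum_{\substack{k\notin\mathcal K\\\nu(B_k)>1/2}}\varepsilon_k\min\Big(1,\frac{m_k}n\Big)\Bigg).\tag{11}$$

*Proof.* Form two batches of $\ell'=\lfloor\ell/3\rfloor$ labeled examples. At least $n/3$ inputs remain for Proposition 3. We estimate each $f_k$ separately, since the squared errors add. Write $\|\cdot\|_{\rm emp}$ for the empirical $L^2$ norm on the batch in use.

*Step 1. Levels with $D>\ell$.* Set $\hat f_k=0$. By Proposition 2(i), the total error is at most $C\ell^{-b}$. Only finitely many levels remain.

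*Step 2. Remaining levels with $\eta\ell>1$.* Let $\hat f_k$ minimize the squared error on the first batch over the ball of squared radius $R'$ in $\mathcal H_k$, and put $h=\hat f_k-f_k$. For $\xi\in X_k$, let $\hat\nu(\xi)$ be its empirical frequency. Let $Z_\xi$ be the batch average of $\mathbf 1_{\{x_k=\xi\}}(y_k-f_k(\xi))$.

By (3), $\sum_\xi\langle\mathbb EZ_\xi,h(\xi)\rangle=0$. Comparing $\hat f_k$ with $f_k$ therefore gives
$$\|h\|_{\rm emp}^2\le2Q\|h\|_\nu,\qquad Q^2=\sum_{\nu(\xi)>0}\frac{|Z_\xi-\mathbb EZ_\xi|^2}{\nu(\xi)}.$$
Since $|h(\xi)|^2\le4\kappa R'$, we also have
$$\|h\|_\nu^2\le2\|h\|_{\rm emp}^2+4\kappa R'U,\qquad U=\sum_\xi(\nu(\xi)-2\hat\nu(\xi))_+.$$
It follows that $\|h\|_\nu^2\le16Q^2+8\kappa R'U$.

Now $\mathbb EQ^2\le|X_k|\Sigma^2/\ell'$, and Chebyshev's inequality gives $\mathbb EU\le4|X_k|/\ell'$. By (9), applied to the last level treated in this step, the sum of these $|X_k|$ is at most $\omega(\ell)$. Their total contribution is at most $C\omega(\ell)/\ell$.

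*Step 3. Least squares on an affine subspace.* All other levels have $\eta\le1/\ell$. Let $g$ be as in (10). Steps 4 and 5 choose an affine subspace $\tilde g+E\subset\mathbb R^N$ independently of the second batch. Let $\bar g$ minimize $\|y_k-\Gamma g'\|_{\rm emp}$ on that batch over $g'\in\tilde g+E$.

Let $g^\circ$ be the point of $\tilde g+E$ nearest to $g$, and put $v=\bar g-g^\circ$. The normal equations give
$$\|\Gamma v\|_{\rm emp}^2=\langle y_k-f_k,\Gamma v\rangle_{\rm emp}+\langle f_k-\Gamma g^\circ,\Gamma v\rangle_{\rm emp}.$$
Since $|v|\le\|\Gamma v\|_{\rm emp}$, we obtain
$$|v|\le|Z|+\|f_k-\Gamma g^\circ\|_{\rm emp},$$
where $Z$ is the projection onto $E$ of the batch average of $\Gamma(x_k)^*(y_k-f_k(x_k))$. This vector is centered by (3).

Put $H_E=\sup_x\|\Gamma(x)|_E\|^2$. Conditionally on $\tilde g$ and $E$, Proposition 2(i) gives
$$\mathbb E|\bar g-g|^2\le C\Big(\frac{H_E\sigma_k^2+R_k}\ell+\operatorname{dist}(g,\tilde g+E)^2\Big).\tag{12}$$
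Let $\hat g$ be the projection of $\bar g$ onto the ball of squared radius $2(1+\beta)R\varepsilon$, and set $\hat f_k=\Gamma\hat g$. By (10),
$$\|\hat f_k-f_k\|_\nu^2\le C\min(|\bar g-g|^2,\varepsilon)+2R_k/\ell.\tag{13}$$

*Step 4. Levels from Step 3 with $k\in\mathcal K$ or $N\le\omega(\ell)$.* Take $E=\mathbb R^N$. Then $H_E\le2N$ and the distance in (12) vanishes. These levels contribute at most the first two terms of (11).

*Step 5. The other levels from Step 3.* Here $N>\omega(\ell)$, so $\zeta^2<1/\ell$ by (7). Apply Proposition 3. Choose the selected pair $(A,a)$ whose set contains the most inputs of the first batch. Let $\tilde g$ be the average of $y_k^1$ over those examples, or zero if there are none. Take $E=\mathbb Ra$, so that $H_E\le2$.

Let $\mathcal G$ be the event that the selected sets together contain at least a quarter of the first batch. Proposition 3 and Chebyshev's inequality give
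$$\mathbb P[\mathcal G^c]\le\frac4{\ell'}+C\min\Big(1,\frac mn\Big)\mathbf 1_{\{\nu(B_k)>1/2\}}.\tag{14}$$

For each selected pair $(A',a')$, let $Z_{A'}$ be the first-batch average of $\mathbf 1_{A'}(x_k)(y_k^1-f_k^1(x_k))$. The selection in Proposition 3 is independent of this batch. Conditionally on it, Proposition 2(iii) gives
$$\mathbb E|\Pi_{a'}Z_{A'}|^2\le\sigma_k^2/\ell'+\zeta^2\sigma_k^2\le C\sigma_k^2/\ell.$$
On $\mathcal G$, the chosen set $A$ contains a fraction at least $1/(32L)$ of the batch. Hence, by (10),
$$\operatorname{dist}(g,\tilde g+E)\le32L|\Pi_aZ_A|+\sqrt{\eta R_k}.$$
Bound $|\Pi_aZ_A|^2$ by the sum over the at most $8L$ selected pairs. Then (12) and (13) yield
$$\mathbb E\|\hat f_k-f_k\|_\nu^2\le C\Big(\frac{\sigma_k^2+R_k}\ell+\varepsilon_k\,\mathbb P[\mathcal G^c]\Big).$$
Inserting (14) and summing over $k$ proves (11). □

### 5.4. Minimax Lower Rate

Let $w=(w_k)$ be nonnegative weights with sum at most $1$, and let $\mathbf P=(P_k)$ contain one polynomial for each level. We define a distribution $\rho_{w,\mathbf P}$ under which the pairs $(x_k,y_k)$ are independent.

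If $w_k=0$, set $x_k=*$, $y_k=0$, and $g=0$. Otherwise write $P=P_k$ and put
$$\delta_0^2=\min(R/2,\sigma^2/64),\qquad\delta^2=w_k\delta_0^2\varepsilon_k,\qquad g=\delta a_P.$$

- With probability $\tau$, set $x_k=P$ and $y_k=(g,0,(1-\tau)\delta,0)$.
- With probability $1-\tau$, draw $x_k=(i,S)$ from $\mu_P$ and set $y_k=(0,y_k^2,0,0)$. Here $y_k^2$ takes the values $\pm\sigma\sqrt{w_k/2}$, with conditional mean $2\sqrt Ng_i$.

In the second case the sign of $y_k^2$ has mean $\pm\theta$, where
$$\theta^2=8\delta_0^2\varepsilon_k/\sigma^2\le\varepsilon_k/8.\tag{15}$$
In particular, the distribution is well defined.

**Proposition 5.** *The distribution $\rho_{w,\mathbf P}$ belongs to $\mathcal P$, and the components of $f_{\mathcal H}$ are $f_k=\Gamma g$.*

*Proof.* *Step 1. Orthogonality.* At a level with $w_k>0$, the conditional mean of $y_k-\Gamma(x_k)g$ is $(-g,\sqrt Ng_i,0,0)$ on $A_P$. At $P$ it is $(0,0,(1-\tau)\delta,0)$. Its $L^2(\nu)$ product with $\Gamma g'$ is
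$$(1-\tau)\big(-\langle g,g'\rangle+\langle g,g'\rangle\big)=0.$$
Its product with $h_V$ is
$$-(1-\tau)\Big\langle g,\int V\,d\mu_P\Big\rangle+(1-\tau)\delta\Big\langle a_P,\int V\,d\mu_P\Big\rangle=0.$$
It is also orthogonal to (c) and (d). Thus (3) holds.

*Step 2. Noise.* Since $\delta\le\sigma\sqrt{w_k}/8$, the squared residual at level $k$ is at most
$$\delta^2+\big(\sigma\sqrt{w_k/2}+\delta\big)^2\le w_k\sigma^2.$$
The full residual has norm at most $\sigma$, which gives (1).

*Step 3. Source condition.* Let $h\in\mathcal H_k$ have component $\Gamma g'$ in (a). Its second output component shows that $\|h\|_\nu^2\ge(1-\tau)|g'|^2$. Hence
$$\langle f_k,h\rangle_{\mathcal H}^2=\langle g,g'\rangle^2/d^2\le2\delta^2d^{-2}\|h\|_\nu^2.$$
So $f_k\perp\ker T$ and $\|T^{-1/2}f_k\|_{\mathcal H}^2\le2\delta^2/d^2$. Also $\|f_k\|_{\mathcal H}^2=\delta^2/d$. Hölder's inequality in an eigenbasis of $T$ gives
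$$\|T^{-(c-1)/2}f_k\|_{\mathcal H}^2\le2\delta^2/d^c\le w_kR.$$
Summing over $k$ proves the source condition. Orthogonality to $\ker T$ shows that $(f_k)_k$ is the minimizer of least norm.

*Step 4. Eigenvalues.* On the space (a) of each level, $\|h\|_\nu^2\ge d\|h\|_{\mathcal H}^2$. The levels $(D,D)$ with $D\le2^j$ supply $2^{j+1}-1$ such dimensions. By the min–max principle, $t_i\ge i^{-b}$.

For the upper bound, we count the eigenvalues larger than $\lambda$. On the sum of (a) and (b), the operator $T$ is dominated by the operator equal to $4d$ on (a) and $2\eta$ on (b). The counts are as follows.

- The spaces (a) contribute at most $\sum_{D<(4/\lambda)^{1/b}}2D\le16\lambda^{-1/b}$, where $D$ runs over powers of two.
- By (9), the spaces (b) contribute at most $(2/\lambda)^{1/b}\le2\lambda^{-1/b}$.
- The nonzero eigenvalues from (c) and (d) form groups of sizes $I\in\{J_1,\dots,J_N,qJ\}$. Each eigenvalue in a group is at most $I^{-b}$. The sizes are distinct powers of two, so they contribute at most $2\lambda^{-1/b}$.

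The total is at most $20\lambda^{-1/b}$. Therefore $t_i\le20^bi^{-b}\le\beta i^{-b}$. □

For an estimator $\hat f$, let $\Gamma\hat g$ be its component in the space (a) of level $k$. Let $\varphi_k$ be the fraction of indices $i$ with $\hat g_ig_i\le0$. If $w_k>0$, the second output component gives
$$\|\hat f-f_{\mathcal H}\|_\nu^2\ge(1-\tau)|\hat g-g|^2\ge\tfrac34w_k\delta_0^2\varepsilon_k\varphi_k.\tag{16}$$
We bound $\varphi_k$ by Assouad's method [**16**].

**Proposition 6.** *Suppose that $w_k>0$, $n\le m_k$, and $\ell\le N_k/\varepsilon_k$. Draw $P_k$ uniformly and fix the other polynomials. Then every $(\ell,n)$-algorithm satisfies $\mathbb E\varphi_k\ge3/16$. In particular, these conditions on $\ell$ and $n$ imply $\mathcal R(\ell,n)\ge\varepsilon_k/C$.*

*Proof.* The data at other levels are independent of $P=P_k$ and of the data at level $k$, so they act only as randomization. The event that all $n$ inputs lie in $B_k$ at level $k$ is independent of $P$. It has probability at least $1-n\tau\ge3/4$. Condition on this event.

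The inputs then reveal the values of $P$ at no more than $ms$ abscissae, chosen independently of $P$. Fix the $N$ highest coefficients of $P$. By polynomial interpolation, the other $ms$ coefficients make these values independent and uniform. The inputs are therefore independent of $a_P$, whose signs are independent and uniform.

Given the inputs, the labels depend on $P$ only through $a_P$. Changing its $i$th sign affects only examples with index $i$, whose expected number is $\ell/N$. By (15), the divergence between the two laws of the data is at most $4\theta^2\ell/N\le1/2$. Each sign is thus missed with conditional probability at least $1/4$.

The last claim follows from (16) with $w_k=1$. □

*Proof of Theorem 2.* Take $m_k=\lceil D^{1+bc}\rceil$ for $k=(D,D)$, and $m_k=1$ at all other levels. With $\mathcal K=\emptyset$, the last sum in (11) is at most
$$\sum_D\min(D^{-bc},2D/n)+\sum_k\varepsilon_k/n\le Cn^{-\gamma}.$$
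This proves the upper bound in (5).

For finite $n$, let $D$ be the least power of two with $D^{1+bc}\ge n$, and put $k(n)=(D,D)$. This level satisfies the conditions of Proposition 6, and $\varepsilon_{k(n)}\ge2^{-bc}n^{-\gamma}$. Together with Proposition 1, this proves the lower bound.

For (i) and (ii), put all the weight on one level and denote the resulting distributions by $\rho_P$. Given a polynomial $Q$, define a bijection $\vartheta$ of $X_k$ as follows. It replaces each point $(t,v)$ of $S$ by $(t,v+Q(t))$, sends $P$ to $P+Q$, and fixes $*$. Let $U=\operatorname{diag}(\sqrt Na_Q)$, so that $a_{P+Q}=Ua_P$.

Define a unitary map $\mathcal U$ of $\mathcal H$ by $g\mapsto Ug$, $V\mapsto UV\circ\vartheta^{-1}$, and the induced permutation of the spaces (d). It fixes all other summands. Then
$$(\mathcal Uf)(\vartheta x)=U_xf(x).$$
Here $U_x$ is the orthogonal map that applies $U$ to the first component, multiplies the second by $U_{ii}$ when $x_k=(i,S)$, and permutes the coordinates of (d). The map $(x,y)\mapsto(\vartheta x,U_xy)$ carries $\rho_P$ to $\rho_{P+Q}$.

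Consequently, all the $\rho_P$ have the same eigenvalues, which proves (i). For each $\lambda$, they also give the same risk to RLS. At level $k(\ell)$, Proposition 6 and (16) bound this common risk from below by $\ell^{-\gamma}/C$. This proves (ii).

If $f_\rho=f_{\mathcal H}$, the expectation in Proposition 2(iii) vanishes for every set $A$. Step 5 of Proposition 4 may then use the single set $A=X_k$, for which $\mathcal G$ always occurs. This proves (iii). □

*Proof of Theorem 1.* *Step 1. Necessity.* Proposition 1 gives $\gamma\le r\le1$. Monotonicity of $\mathcal R$ in $n$ shows that $r$ is nondecreasing. For $u<u'$, put $n=\lceil\ell^{u'}\rceil$ and $\ell_1=\lceil n^{1/u}\rceil$. Then $\mathcal R(\ell_1,\lceil\ell_1^u\rceil)\le\mathcal R(\ell,n)$. Taking logarithms and limits gives $r(u)u'/u\ge r(u')$.

*Step 2. Choice of the kernel.* Assume (4), and take $\omega(t)=1+\log t$. For real $1<\ell\le n$, define
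$$F(\ell,n)=\ell^{-r(\log n/\log\ell)}.$$
By (4), $F$ is nonincreasing in each argument and $1/\ell\le F\le\ell^{-\gamma}$.

Multiplying both arguments by $t\ge1$ does not increase $\log n/\log\ell$. Since $r$ is nondecreasing and at most $1$, we get $F(t\ell,tn)\ge F(\ell,n)/t$. With monotonicity, this gives
$$F(\ell,n)\ge\frac{F(\ell_0,n_0)}{\max(1,\ell/\ell_0,n/n_0)}.\tag{17}$$

Put $\ell_k=N_k/\varepsilon_k$. If $\ell_k>1$, let $m_k$ be the largest integer in $[\ell_k,e^{\ell_k}]$ with $F(\ell_k,m_k)\ge\varepsilon_k$. If $\ell_k=1$ or there is no such integer, let $m_k=1$.

Fix $u$, put $n=\lceil\ell^u\rceil$, and write $F=F(\ell,n)$. By monotonicity and (17), $\ell^{-r(u)}/2\le F\le\ell^{-r(u)}$.

*Step 3. Upper bound.* In (11), let $\mathcal K$ consist of the levels with $N_k/\ell\le\varepsilon_k\min(1,m_k/n)$. Each level then contributes at most
$$\frac{\varepsilon_k}{\max(1,\ell/\ell_k,n/m_k)}.$$
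If $m_k>1$, this is at most $F$ by (17). If $m_k=1$, it is at most $1/n\le F$. There are $O(\log^2\ell)$ levels with $D\le\ell$. The sum of $\varepsilon_k$ over the others is $O(1/\ell)$, because $bc>1$. Hence $\mathcal R(\ell,n)\le CF\log^2\ell$.

*Step 4. Lower bound.* If $F<2/\ell$, use Proposition 1. Otherwise, let $D$ be the least power of two with $\varepsilon:=D^{-bc}\le F/4$. Let $N$ be the least power of two with $N\ge\max(1,\ell\varepsilon)$. Since $\varepsilon\le\ell^{-\gamma}$, we have $\ell\varepsilon\le D$. Thus $k=(D,N)$ is a level, and it satisfies
$$\ell_k\ge\ell,\qquad2N\le\max(2,4\ell\varepsilon)\le F\ell.$$
Put $n_1=\lceil n\ell_k/\ell\rceil$. By (17),
$$F(\ell_k,n_1)\ge\frac{F\ell}{2\ell_k}=\frac{F\ell}{2N}\,\varepsilon\ge\varepsilon.$$
For large $\ell$, we also have $\ell_k\le n_1\le4\ell_k^u\le e^{\ell_k}$. Therefore $m_k\ge n_1\ge n$. Since $\varepsilon\ge2^{-bc}F/4$, Proposition 6 gives $\mathcal R(\ell,n)\ge F/C$. □

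*Remark 1.* Given any integers $n_\ell\ge\ell$, choose $m_{(D,D)}\ge\max\{n_\ell:\ell\le D^{1+bc}\}$. Propositions 4 and 6 give
$$\mathcal R(\ell,n_\ell)\ge\ell^{-\gamma}/C,\qquad\mathcal R(\ell,\infty)\le C\omega(\ell)/\ell.$$
Hence no prescribed amount of unlabeled data replaces knowledge of the marginal for all kernels.

### 5.5. Individual Rates

*Proof of Theorem 3.* (i) We use the averaging argument of [**7**], as adapted in [**3**]. Choose $\ell^{(j)}\to\infty$ so that the levels $k_j=k(n_{\ell^{(j)}})$ are distinct and
$$a_{\ell^{(j)}}\le4^{-j}\varepsilon_{k_j}.$$
Set $w_{k_j}=2^{-j}$ for $j\ge1$, and set all other weights to zero. Draw the polynomials independently and uniformly.

Fix a sequence of algorithms. Let $\Phi_j(\mathbf P)\in[0,1]$ be the expectation of $\varphi_{k_j}$ at sample size $\ell^{(j)}$, given $\mathbf P$. By Proposition 6, $\mathbb E\Phi_j\ge3/16$. Fatou's lemma applied to $1-\Phi_j$ gives a choice of $\mathbf P$ with $\limsup_j\Phi_j(\mathbf P)\ge3/16$.

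For the single distribution $\rho_{w,\mathbf P}\in\mathcal P$, inequality (16) yields
$$\frac{\mathbb E\|\hat f_{\ell^{(j)}}-f_{\mathcal H}\|_\nu^2}{a_{\ell^{(j)}}}\ge\tfrac34\delta_0^2\,2^j\,\Phi_j(\mathbf P).$$
The right side is unbounded in $j$.

(ii) Let $X_0$ be the closed set of points with $x_k=*$ for all but at most one $k$. Functions in $\mathcal H$ are determined by their restrictions to $X_0$. The restricted prior therefore consists of those members of $\mathcal P$ whose marginal is supported on $X_0$.

The distributions used for the lower bound $n^{-\gamma}/C$ have only one nonzero weight, so they belong to the restricted prior. Propositions 1 and 4 still apply, and (5) remains true.

On $X_0$, the events $\{x_k\in B_k\}$ are disjoint. Hence at most one level has $\nu(B_k)>1/2$. With $n=\ell$ and $\mathcal K=\emptyset$, the last sum in (11) is either empty or at most $\varepsilon_km_k/\ell$ for this fixed level. That quantity is $o(\omega(\ell)/\ell)$, which proves the claim. □

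## 6. Conclusion

When $\beta\ge20^b\alpha$, the upper rate of [**3**], the parametric lower rate, and monotonicity are the only restrictions on exponent functions for the priors $\mathcal P(b,c)$. With infinite-dimensional outputs, unlabeled examples can replace labeled ones down to nearly the parametric rate. Minimax and individual rates can also separate.

These results show what the hypotheses of [**3**] permit. They do not establish a gain for kernels in common use. Our kernels are specially constructed, they use the eigenvalue condition at indices far beyond the sample size, and we make no claim about computational cost. We leave open whether the factor $\omega(\ell)$ in (5) can be removed, and whether the same classification holds when $\beta/\alpha$ is close to one.
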